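# Black-box Search by Elimination: The Sample Count on OneMax Down to Its Fluctuations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal elimination of fitness functions (OEFF) identifies an unknown generalized OneMax function on $n$ bits by drawing uniform random samples and discarding every candidate that disagrees with one of them. Anil and Wiegand bounded the expected number of samples by $O(n/\lg n)$, and the leading constant is now known to be 2.

We determine this expectation, as $n\to\infty$, to within $O(\sqrt n/\lg^2 n)$. It is given by an explicit quantity $\mu=2n/\ell+2n/(\ell^3\ln 2)+\cdots$, where $\ell=\lg(\pi e n/8)$. The number of samples is asymptotically normal around $\mu$ on the scale $\sqrt n/\lg^{3/2}n$, so our error term is smaller than the variation between runs. We also show that no non-adaptive sampling scheme saves more than $O(n/\lg^3 n)$ expected samples on its worst target.

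### Categories and Subject Descriptors

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

### General Terms

Theory, Algorithms

### Keywords

Black-box complexity, elimination of functions, OneMax, coin weighing

## 1. INTRODUCTION

An algorithm that knows its problem class can treat each fitness evaluation as evidence against some members of that class. Anil and Wiegand [1] made this view precise with OEFF, which keeps exactly the functions that agree with all evaluations so far. Their main theorem says that, on generalized OneMax with uniform samples, the expected number $\mathbb ET$ of samples is $O(n/\lg n)$. Later work gives $\mathbb ET=(2+o(1))n/\lg n$ [6, 14]. The most precise upper bound we know for this process is that of Doerr et al. [6], in which the $o(1)$ is of order $\lg\lg n/\lg n$.

Several questions remain. How much does one sample eliminate? How much is lost because samples partly repeat each other's information? How much does $T$ vary between runs?

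In this paper we answer all three for independent uniform samples and large $n$. With $\ell=\lg(\pi en/8)$, we define an explicit quantity

$$\mu=\frac{2n}{\ell}+\frac{2n}{\ell^3\ln 2}+\frac{4n}{3\ell^4\ln 2}+O\!\left(\frac n{\ell^5}\right) \tag{1}$$

and prove that $\mathbb ET=\mu+O(\sqrt n/\lg^2n)$. This fixes every term in the expansion of $\mathbb ET/n$ in powers of $1/\lg n$. We also prove a central limit theorem for $T$ centered at $\mu$. We then place these results among existing analyses, and show that $2n/\ell$ is, up to a small error, a lower bound for every scheme that chooses its samples in advance.

Like [1], we count only evaluations of the target, and we make no claim about computation time. None of our lower bounds applies to schemes that choose samples from earlier answers.

## 2. ELIMINATION WITH UNIFORM SAMPLES

We write strings as vectors in $\{-1,1\}^n$. The OneMax function with solution $x$ gives a sample $a$ the fitness $(n+\langle a,x\rangle)/2$. An evaluation therefore amounts to the *answer* $y=\langle a,x\rangle$.

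*Definition 1.* For a target $x$ and samples $a_1,a_2,\dots$, let $y_j=\langle a_j,x\rangle$ and

$$R_t=\{z:\langle a_j,z\rangle=y_j\text{ for all }j\le t\},\qquad T=\min\{t:R_t=\{x\}\}.$$

In this section the samples are independent and uniform. We take $n$ large, and $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 The predicted number of samples

Let $Z$ be standard normal, and put

$$\kappa(\lambda)=\mathbb E\tanh(\lambda+\sqrt\lambda Z),\qquad \phi(\lambda)=\mathbb E\ln\cosh(\lambda+\sqrt\lambda Z)-\lambda/2 .$$

These functions are smooth on $[0,\infty)$, both $\kappa$ and $\kappa'$ are bounded, and $\phi'=\kappa/2$ [8]. Taylor expansion gives $\kappa(\lambda)=\lambda-\lambda^2+\frac53\lambda^3+O(\lambda^4)$.

*Definition 2.* For small $b\ge0$, let $q(b)$ be the solution near 0 of $q=\kappa(b/(1-q))$, and let

$$\Phi(b)=-\tfrac12\int_0^b\ln(1-q(b'))\,db'.$$

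Put $h=\frac12\ln(\pi en/8)$. Let $\alpha$ be the solution near 0 of $\alpha h=\ln2+\Phi(\alpha)$, and let $\mu=\alpha n$.

The implicit function theorem gives $q(b)=b+\frac23b^3+O(b^4)$, so $\Phi(b)=b^2/4+b^3/12+O(b^4)$. This yields (1).

For the rest of the section we fix

$$\theta=\frac1{\alpha\sqrt n},\qquad t_0=\lfloor\mu-300\sqrt n\rfloor,\qquad q=q(t_0/n),\qquad \lambda=\frac{t_0/n}{1-q},\qquad \psi=-\tfrac12\ln(1-q).$$

Then $\alpha=\Theta(1/\ln n)$ and $\theta=\Theta(\ln n/\sqrt n)$, while $q,\lambda,\psi$ are $O(\alpha)$. We also have

$$n\Phi(t_0/n)=n\phi(\lambda)-n\lambda q/2+t_0\psi, \tag{2}$$

as one sees by differentiating both sides with respect to $b=t_0/n$.

### 2.2 Weighing the remaining functions

By symmetry, the joint law of $T$ and the answers does not depend on $x$. The first sample eliminates every string at odd distance from $x$. We may thus take $x$ uniform on $\mathcal E=\{z:\prod_i z_i=1\}$ and set $R_0=\mathcal E$. For fixed $a$, all values $\langle a,z\rangle$ with $z\in\mathcal E$ lie in one translate of $4\mathbb Z$.

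Put $g_v(y)=4(2\pi v)^{-1/2}e^{-y^2/(2v)}$ and $g=g_n$. By Poisson summation, $g$ sums to at most $1+1/n$ over any translate of $4\mathbb Z$. Moreover,

$$-\sum_{j\le t}\ln g(y_j)=th+S_t,\qquad\text{where } S_t=\sum_{j\le t}\Big(\frac{y_j^2}{2n}-\frac12\Big).$$

The summands of $S_t$ are independent, centered and uniformly subexponential, with variance $\frac12(1-1/n)$. We use standard subgaussian and subexponential estimates freely [3]. In particular, a centered variable with subexponential norm $K=O(1)$ has moment generating function at most $e^{C\theta^2K^2}$ at arguments $O(\theta)$.

For the analysis only, we add a noisy *look* at the target, $W_s=(s/n)x+B_{s/n}$. Here $B$ is an independent standard Brownian motion in $\mathbb R^n$, and $s\ge 0$ is the *strength* of the look.

*Definition 3.* The *weight* of $A\subseteq\mathcal E$ after $t$ samples and a look of strength $s$ is

$$G_{t,s}(A)=2^{1-n}\prod_{j\le t}g(y_j)^{-1}\sum_{z\in A\cap R_t}e^{\langle W_s,z\rangle-s/2}.$$

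We write $G_{t,s}=G_{t,s}(\mathcal E)$.

Given the samples, the answers and the look, $x$ has the posterior law $\nu(z)=G_{t,s}(\{z\})/G_{t,s}$. Since $\mu h=n\ln2+n\Phi(\alpha)$, we have

$$|R_t|=\frac{G_{t,0}}{G_{t,0}(\{x\})},\qquad \ln G_{t,0}(\{x\})=n\Phi(\alpha)-(\mu-t)h+S_t+\ln2. \tag{3}$$

The main task is to show that $\ln G_{t_0,0}$ lies within $O(1/\theta)$ of $n\Phi(\alpha)$.

### 2.3 Survival of a single function

We begin with a weighted bound on the chance that a sample fails to separate two strings.

**Lemma 1.** *Let $u\in\{-1,0,1\}^n$ have $d\ge1$ nonzero entries. Let $w\in\mathbb R^n$ satisfy $|w_i|\le1$ whenever $u_i\ne0$, and let $v>|w|^2+3$. Then*

$$\mathbb E_a\frac{\mathbf 1\{\langle a,u\rangle=0\}}{g_v(\langle a,w\rangle)}\le\Big(1+\frac Cd\Big)\frac{v}{2\sqrt{d\,(v-|w|^2-3)}}.$$

*Proof.* For real $b$, Fourier inversion gives

$$\mathbb E_a\big[\mathbf 1\{\langle a,u\rangle=0\}e^{b\langle a,w\rangle}\big]=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_j\cosh(bw_j+\mathrm i\,tu_j)\,dt .$$

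We have $|\cosh(b'+\mathrm it)|^2=\cosh^2b'-\sin^2t$ and $\cosh b'\le e^{b'^2/2}$. So the integrand has modulus at most $e^{b^2|w|^2/2}e^{-(k/2)\sin^2t}$, where $k=de^{-b^2}$.

The mean of $e^{-(k/2)\sin^2t}$ over $[-\pi,\pi]$ is at most $(1+C/k)\sqrt{2/(\pi k)}$. This is Laplace's method for $k\ge1$, and is trivial for $k<1$. The expectation is therefore at most

$$(1+C/d)\sqrt{2/(\pi d)}\;e^{b^2(|w|^2+3)/2}.$$

Set $b=Z/\sqrt v$, average over $Z$, and multiply by $\sqrt{2\pi v}/4$. □

Write $r(z,z')=\langle z,z'\rangle/n$. Let $N$ be the set of $z\in\mathcal E$ within Hamming distance $n/100$ of $x$, and let $F_\rho=\{z\in\mathcal E\setminus N:|r(x,z)|>\rho\}$.

**Lemma 2.** *Let $t\le2\mu$ and $s\ge0$.*

*(a) For $z\in\mathcal E\setminus N$, we have $\mathbb E_a[\mathbf 1\{\langle a,z\rangle=\langle a,x\rangle\}/g(\langle a,x\rangle)]\le e^{C|r(x,z)|+C/n}$.*

*(b) $\mathbb EG_{t,s}(F_\rho)\le Cn\max_{\rho\le r\le1}e^{-nr^2/2+(s+Ct)r}$.*

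*(c) The number $M_t=\mathbb E|R_t\cap N\setminus\{x\}|$ is at most $e^{0.06n}$, and at most $e^{-c\mu}$ if $t\ge\mu/2$.*

*(d) For fixed $\varepsilon>0$ and $t\le\mu$, with $c$ depending on $\varepsilon$,*

$$\mathcal B(t,s):=\mathbb E\big[G_{t,s}(\{z:|r(x,z)|>\varepsilon\})^\theta\big]\le n^C\exp\big(\theta[\,n\Phi(\alpha)+s-c(\mu-t)h\,]\big).$$

*Proof.* (a) Apply Lemma 1 with $u=(x-z)/2$, $w=(x+z)/2$ and $v=n$. The bound is $(1+O(1/n))/(1-r(x,z))$, and $r(x,z)\le0.98$.

(b) At most $2^ne^{-nr^2/2}$ strings have overlap $r$ with $x$. For each of them, the look contributes a factor of mean $e^{sr}$. Each sample contributes an independent factor whose mean is bounded in (a). Sum over the at most $n+1$ values of $r$.

(c) We have $|N|\le e^{0.06n}$. A string at even distance $d\ge 2$ survives one sample with probability $\binom d{d/2}2^{-d}\le\min(1/2,d^{-1/2})$.

Let $t\ge\mu/2$. Distances $d\le n/\ln^3n$ contribute at most $e^{O(n/\ln^2n)}2^{-\mu/2}$. The other distances contribute at most $e^{0.06n}2^{-(1/2-o(1))n}$.

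(d) The set in question lies in $N\cup F_\varepsilon$, and $u\mapsto u^\theta$ is subadditive. By (b) and Jensen's inequality, $F_\varepsilon$ contributes at most $e^{\theta s-c\theta n}$. This suffices because $\mu h\le n$ and $\Phi\ge0$.

For $N$, note that $\mathbb E[e^{\langle W_s,z-x\rangle}\mid x]=1$, so $G_{t,s}(N)/G_{t,s}(\{x\})$ has mean $1+M_t$. Cauchy–Schwarz and Jensen give

$$\mathbb EG_{t,s}(N)^\theta\le\big(\mathbb EG_{t,s}(\{x\})^{2\theta}\big)^{1/2}(1+M_t)^\theta .$$

The look adds to the logarithm in (3) an independent normal variable of mean $s/2$ and variance $s$. Also $\mathbb Ee^{2\theta S_t}\le e^{C\theta^2\mu}=n^{O(1)}$. So the first factor is at most $n^C\exp(\theta[n\Phi(\alpha)+s-(\mu-t)h])$.

Finally, (c) gives $1+M_t\le2e^{(\mu-t)h/4}$, because $\mu h/8\ge n(\ln2)/8>0.06n$. □

### 2.4 Trading a sample for a look

Let $\nu$ be any law on $\mathcal E$, and draw $z\sim\nu$. Put $y=\langle a,z\rangle$ and $P_a(y)=\nu\{z':\langle a,z'\rangle=y\}$. When $\nu$ is the posterior, one more sample multiplies the total weight by $P_a(y)/g(y)$. An additional look $W=(\eta/n)z+B_{\eta/n}$ of strength $\eta$ multiplies it by

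$$\mathcal L=\sum_{z'}\nu(z')e^{\langle W,z'\rangle-\eta/2}.$$

Define

$$X=\mathbb E\big(P_a(y)/g(y)\big)^\theta,\qquad Y=\mathbb E\mathcal L^\theta,\qquad \beta=\mathbb E\big[\nu\{z':|r(z,z')|>\varepsilon\}^\theta\big].$$

The next lemma is the core of the proof. It says that a sample can be replaced by a strong look taken with small probability.

**Lemma 3.** *There are absolute constants $\Lambda,\varepsilon>0$ such that, with $\eta=\Lambda/\theta$ and $p=1/((1-q)\eta)$, every $\nu$ satisfies*

$$X\le e^{\theta\psi+C/\mu}\big(1-p+p\,e^{-\theta\eta q/2}\,Y\big)+C\beta .$$

*Proof.* For each $z$ we have $\mathbb E_a\,g(\langle a,z\rangle)^{-\theta}\le2$. Hence $X\le2$, which settles the case $\beta\ge\varepsilon$. Assume $\beta<\varepsilon$.

Let $m$ and $\Sigma$ be the mean and covariance of $\nu$. Put

$$Q=|m|^2/n,\qquad v=n(1-Q)=\operatorname{tr}\Sigma,\qquad \omega=\|\Sigma\|_F/n,\qquad \chi=Q-q.$$

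For independent $z,z'\sim\nu$, the event $|r(z,z')|>\varepsilon$ has probability at most $\beta$. Thus $Q=\mathbb Er\le2\varepsilon$ and $\omega^2\le\mathbb Er^2\le2\varepsilon$.

*Step 1: the sample.* Split $P_a(y)=P'+P''$, where $P'$ counts the $z'$ with $|r(z,z')|\le\varepsilon$. By subadditivity, $P''$ contributes at most $2\beta$ to $X$. Put $\bar y=\langle a,m\rangle$ and $\tilde g=g_v(y-\bar y)$. Hölder's inequality gives

$$X\le\big(\mathbb E[P'/\tilde g]\big)^\theta\,\Big(\mathbb E\big(\tilde g/g(y)\big)^{\theta/(1-\theta)}\Big)^{1-\theta}+2\beta. \tag{4}$$

For the first factor, apply Lemma 1 to each pair $z,z'$, with $u=(z-z')/2$ and $w=(z+z')/2-m$. On the support of $u$ we have $w_i=-m_i$, as the lemma requires. Write $\tilde z=z-m$ and $\tilde z'=z'-m$. Expanding the squares gives $d=v(1+U)/2$ and $|w|^2=v(1+V)/2$, where

$$vU=-\langle\tilde z+\tilde z',m\rangle-\langle\tilde z,\tilde z'\rangle,\qquad vV=-\langle\tilde z+\tilde z',m\rangle+\langle\tilde z,\tilde z'\rangle .$$

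Both $U$ and $V$ are centered, and

$$\mathbb EU^2=\mathbb EV^2=\big(2m^\top\Sigma m+\|\Sigma\|_F^2\big)/v^2\le C(Q\omega+\omega^2).$$

If $|r(z,z')|\le\varepsilon$, then $U$ and $V$ are $O(\sqrt\varepsilon)$. For small $\varepsilon$, the bound of Lemma 1 is then

$$\frac{1+O(1/n)}{\sqrt{(1+U)(1-V)}}\le\Big(1+\frac Cn\Big)\Big(1-\frac U2+\frac V2+C(U^2+V^2)\Big).$$

The right side is positive for all real $U,V$, so we may average it over all pairs. This gives $\mathbb E[P'/\tilde g]\le e^{C(Q\omega+\omega^2+1/n)}$.

For the second factor of (4), write

$$\ln\frac{\tilde g}{g(y)}=-\tfrac12\ln(1-Q)+\Big[\frac{2y\bar y-\bar y^2}{2n}-\frac{Q(y-\bar y)^2}{2v}\Big].$$

The bracket is centered, since $\mathbb Ey^2=n$ and $\mathbb E(y-\bar y)^2=v$. The variables $y$ and $\bar y$ are subgaussian with parameters $\sqrt n$ and $\sqrt{nQ}$, so the bracket has subexponential norm $O(\sqrt Q)$. The second factor is thus at most $\exp(-\frac\theta2\ln(1-Q)+C\theta^2Q)$.

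Now use $-\frac12\ln(1-Q)\le\psi+\chi/(2(1-q))+C\chi^2$, together with $e^u\le1+u+u^2$ for $|u|\le1$. We obtain

$$X\le e^{\theta\psi}\Big[1+\frac{\theta\chi}{2(1-q)}+C_*\theta\big(\chi^2+Q\omega+\omega^2+\theta Q+1/n\big)\Big]+2\beta. \tag{5}$$

Here $C_*\ge1$ does not depend on $\Lambda$ or on the small constant $\varepsilon$. Choose $\Lambda=36C_*$. Then choose $\varepsilon$ so small that $|\Lambda\chi|\le1$ and $C_*(Q+\omega)\le1/16$.

*Step 2: the look.* We have $\mathbb E\ln\mathcal L=\eta/2-I(z;W)$. Since Gaussians maximize entropy for a given covariance, $I(z;W)\le\frac12\ln\det(I+\eta\Sigma/n)$. The eigenvalues of $\eta\Sigma/n$ sum to $\eta(1-Q)$ and are at most $\eta\omega$. Applying $u-\ln(1+u)\ge u^2/(2(1+u))$ to each of them gives

$$\mathbb E\ln\mathcal L\ge\eta Q/2+\eta\gamma,\qquad\text{where }\gamma=\frac{\eta\omega^2}{4(1+\eta\omega)}.$$

By Jensen's inequality,

$$e^{-\theta\eta q/2}Y\ge e^{\Lambda\chi/2+\Lambda\gamma}\ge1+\Lambda\chi/2+\Lambda^2\chi^2/12+\Lambda\gamma/2.$$

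Because $p\Lambda=\theta/(1-q)$, it follows that

$$1-p+p\,e^{-\theta\eta q/2}Y\ge1+\frac{\theta\chi}{2(1-q)}+\theta\big(3C_*\chi^2+\gamma/2\big). \tag{6}$$

*Step 3: comparison.* The terms linear in $\chi$ in (5) and (6) agree. There are two cases for the terms in $\omega$.

- If $\eta\omega\ge1$, then $C_*(Q\omega+\omega^2)\le\omega/16\le\gamma/2$.
- If $\eta\omega<1$, then $\omega\le\theta$, so $Q\omega+\omega^2\le\theta Q+\theta^2$.

In both cases $\theta Q\le\theta q+\theta^2+\chi^2$. So the bracket in (5) exceeds the right side of (6) by at most $C\theta(\theta q+\theta^2+1/n)=O(1/\mu)$. The left side of (6) is at least $1/2$, so this error can be absorbed into the factor $e^{C/\mu}$. □

### 2.5 The weight shortly before termination

We now replace all the samples by looks. Let $J(t,s)=\mathbb EG_{t,s}^\theta$, and use the $\varepsilon$ of Lemma 3 in the definition of $\mathcal B$.

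**Lemma 4.** $J(t_0,2\sqrt n)\le Ce^{\theta n\Phi(\alpha)}$.

*Proof.* Apply Lemma 3 to the posterior, multiply by $G_{t,s}^\theta$, and take expectations. Since $x$ has the posterior law, $\mathbb E[G_{t,s}^\theta\beta]=\mathcal B(t,s)$. For $K(t,s)=e^{-\theta(t\psi+qs/2)}J(t,s)$ we get

$$K(t+1,s)\le e^{C/\mu}\big[(1-p)K(t,s)+pK(t,s+\eta)\big]+Ce^{-\theta t\psi}\mathcal B(t,s).$$

Let $s_k=2\sqrt n+\eta\,\mathrm{Bin}(k,p)$. Iterating, and using $\theta q\sqrt n=O(1)$, gives

$$J(t_0,2\sqrt n)\le Ce^{\theta t_0\psi}\,\mathbb EK(0,s_{t_0})+C\sum_{t<t_0}e^{\theta(t_0-t)\psi}\,\mathbb E\mathcal B(t,s_{t_0-1-t}). \tag{7}$$

*The sum in (7).* Since $\theta\eta=\Lambda$ and $p=O(\theta)$, we have $\mathbb Ee^{\theta s_k}\le e^{C\theta(\sqrt n+k)}$. By Lemma 2(d), the term with index $t$ is at most

$$n^C\exp\big(\theta n\Phi(\alpha)-\theta(\mu-t)(ch-C)\big).$$

As $\theta(\mu-t)h\ge\theta\sqrt n\,h=\Theta(\ln^2n)$, the whole sum is $o(e^{\theta n\Phi(\alpha)})$.

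*The first term of (7).* Summing over the whole cube instead of $\mathcal E$ gives

$$G_{0,s}\le2\prod_ie^{-s/(2n)}\cosh(W_{s,i}).$$

The logarithms of the $n$ factors are independent copies of $\zeta=\ln\cosh(b+\sqrt bZ)-b/2$, where $b=s/n$. For $b\le1$ we have $|\zeta|\le b(2+Z^2)$. For every $b$, the variable $\zeta$ is a $\sqrt b$-Lipschitz function of $Z$. Hence $\ln\mathbb Ee^{\theta\zeta}\le\theta\phi(b)+C\theta^2\min(b,b^2)$. With $f(u)=\min(|u|,u^2/n)$, this says

$$K(0,s)\le2\exp\big(\theta[n\phi(s/n)-qs/2]+C\theta^2f(s)\big).$$

Write $s_{t_0}=n\lambda+2\sqrt n+\Delta$, so that $\mathbb E\Delta=0$. We use four facts:

- $\phi'(\lambda)=q/2$;
- $\phi'$ and $\phi''$ are bounded;
- $f(u+u')\le4f(u)+4f(u')$;
- $\theta^2f(n\lambda)=O(1)$ and $f(2\sqrt n)\le 4$.

Together they give

$$K(0,s_{t_0})\le C\exp\big(\theta n[\phi(\lambda)-q\lambda/2]+C\theta f(\Delta)\big).$$

The variable $\Delta$ is a sum of independent centered terms bounded by $\eta$, with total variance at most $2\eta\mu$. Bennett's inequality [3] gives

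$$\Pr(|\Delta|\ge u)\le2\exp\Big(-\frac u{2\eta}\ln\Big(1+\frac u{2\mu}\Big)\Big).$$

For all $u>0$ we have $f(u)\le u\ln(1+u/(2\mu))/\ln(1+n/(2\mu))$. The denominator tends to infinity and $\theta=\Lambda/\eta$, so $\mathbb Ee^{C\theta f(\Delta)}=O(1)$. By (2), the first term of (7) is at most $Ce^{\theta n\Phi(t_0/n)}\le Ce^{\theta n\Phi(\alpha)}$. □

The matching lower bound comes from entropy.

**Lemma 5.** *The variable $\xi=\ln G_{t_0,0}-n\Phi(\alpha)$ satisfies $\mathbb Ee^{\theta\xi}=O(1)$ and $\mathbb E|\xi|=O(1/\theta)$.*

*Proof.* The mean of $\ln\mathcal L$ is a relative entropy, so $Y\ge1$ for a look of any strength. Thus $J(t_0,0)\le J(t_0,2\sqrt n)$, and Lemma 4 gives the first claim. It also gives $\mathbb E\xi_+=O(1/\theta)$. It remains to prove $\mathbb E\xi\ge-O(1/\theta)$.

Let $D(t,s)=\mathbb E\ln G_{t,s}$, and let $\bar Q(t,s)$ be the mean of $Q$ for the posterior. We use two known facts.

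First, the information given by a Gaussian observation has derivative, in the signal-to-noise ratio, equal to half the minimum mean square error [8]. Here this says $\partial_sD=\bar Q/2$. Hence $D$ is nondecreasing and convex in $s$, with slope at most $1/2$.

Second, an integer-valued variable of variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+1/12))$ [5]. The next answer lies in a known translate of $4\mathbb Z$, and its conditional variance has mean $n(1-\bar Q)$. Put $\tau=1/(1-q)$. By Jensen's inequality, and then the tangent line at $q$,

$$D(t+1,s)-D(t,s)\ge-\tfrac12\ln\Big(1-\bar Q+\frac4{3n}\Big)\ge\psi-\frac{\tau q}2+\tau\,\partial_sD(t,s)-\frac1n .$$

Let $\bar D(t,s)$ be the average of $D(t,\cdot)$ over $[s,s+\sqrt n]$. It obeys the same linear inequality, and $\partial_s\bar D$ is $n^{-1/2}$-Lipschitz. Therefore

$$\bar D(t+1,s)\ge\bar D(t,s+\tau)+\psi-\tau q/2-O(n^{-1/2}).$$

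Iterate this, using $\tau t_0=n\lambda$ and $\mu/\sqrt n=1/\theta$. We get

$$D(t_0,\sqrt n)\ge\bar D(t_0,0)\ge D(0,n\lambda)+t_0\psi-n\lambda q/2-O(1/\theta).$$

Next, $D(0,s)-n\phi(s/n)$ is the relative entropy between the laws of $W_s$ for $x$ uniform on $\mathcal E$ and for $x$ uniform on the cube. So $D(0,n\lambda)\ge n\phi(\lambda)$. By (2) and $n\Phi(\alpha)-n\Phi(t_0/n)=O(\alpha\sqrt n)$, we conclude that

$$D(t_0,\sqrt n)\ge n\Phi(\alpha)-O(1/\theta).$$

Lemma 4 and Jensen's inequality give $D(t_0,2\sqrt n)\le n\Phi(\alpha)+O(1/\theta)$. By convexity,

$$D(t_0,0)\ge2D(t_0,\sqrt n)-D(t_0,2\sqrt n)\ge n\Phi(\alpha)-O(1/\theta).\qquad\square$$

**Lemma 6.** $\Pr(T\le t_0)\le n^{-2}$.

*Proof.* Let $L=\ln|R_{t_0}|$. By (3) and Lemma 5, $\mathbb EL\ge300\sqrt n\,h-O(1/\theta)\ge75\sqrt n\ln n$.

Let $L_j\ge L$ be the same quantity with sample $j$ omitted. Given all samples and the other answers, $x$ is uniform on a set that answer $j$ splits into at most $n+1$ classes. Hence $\mathbb Ee^{L_j-L}\le n+1$. With $k=\ln n$, this gives $\|L_j-L\|_k\le k(n+1)^{1/k}\le3k$.

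Reveal $x$ and then the samples one at a time. By symmetry, $\mathbb E[L\mid x]$ is constant. Since $L_j$ does not depend on $a_j$, the $j$th Doob martingale difference $\delta_j$ of $L$ has $\|\delta_j\|_k\le6k$.

Rio's inequality [13] states that $\|\sum\delta_j\|_k^2\le(k-1)\sum\|\delta_j\|_k^2$ for martingale differences and $k\ge2$. As $t_0k\le2n$, we get $\|L-\mathbb EL\|_k\le9\sqrt n\ln n$. Markov's inequality now gives $\Pr(L=0)\le(9/75)^{\ln n}\le n^{-2}$. □

### 2.6 Sharp bound for OEFF on Generalized OneMax

**Theorem 1.** *Run OEFF with independent uniform samples on any generalized OneMax function of size $n$, and let $\mu$ and $h$ be as in Definition 2. As $n\to\infty$,*

$$\mathbb E\,\big|\,T-\mu+S_{t_0}/h\,\big|=O(\sqrt n/\ln^2n). \tag{8}$$

*Consequently*

$$\mathbb ET=\mu+O(\sqrt n/\ln^2n),$$

*and $(T-\mu)/\sigma_n$ converges in distribution to a standard normal variable, where*

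$$\sigma_n=\frac{\sqrt{\mu/2}}h\sim\frac{2\sqrt{n\ln2}}{\ln^{3/2}n}.$$

*The same holds for uniform sampling without repetition, with $S_{t_0}$ taken under the natural coupling.*

*Proof.* Put $t_1=\lceil\mu+\sqrt n\rceil$, and write $G_t=G_{t,0}$. For $t_0\le t\le t_1$ we have four estimates.

1. Given the past and the next sample, the mean of $g(y)/P_a(y)$ is a sum of values of $g$ over part of a translate of $4\mathbb Z$. So it is at most $1+1/n$, and $\mathbb E[G_{t_0}/G_t]\le2$.
2. By Lemma 2(c), $R_{t_0}\cap N=\{x\}$ except with probability $e^{-c\mu}$.
3. Take $\rho=C_1\alpha$ with $C_1$ a large constant. By Lemma 2(b), $\mathbb EG_t(F_\rho)\le1$.
4. Let $A=\mathcal E\setminus(N\cup F_\rho)$. By Lemma 2(a), the mean of $G_t(A)$ given $x$ and the first $t_0$ samples is at most $e^{C\alpha(t-t_0)}G_{t_0}\le e^{C/\theta}G_{t_0}$.

Apply Markov's inequality and a union bound over the $O(\sqrt n)$ values of $t$. With probability $1-O(n^{-2})$, all of them satisfy

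$$G_t\ge n^{-3}G_{t_0},\qquad G_t(\mathcal E\setminus\{x\})\le n^3\big(e^{C/\theta}G_{t_0}+1\big).$$

By (3) and $\Phi\ge0$, these imply

$$\ln|R_t|\ge(\mu-t)h-S_t-|\xi|-C/\theta, \tag{9}$$

$$\ln(|R_t|-1)\le(\mu-t)h-S_t+\xi_++C/\theta. \tag{10}$$

By Lemma 5 and Bernstein's inequality, each of $\xi_+$ and $|S_{t_1}|$ exceeds $\sqrt n\,h/3$ with probability $e^{-\Omega(\ln^2n)}$. If neither does, the right side of (10) is negative at $t_1$, which forces $T\le t_1$.

Together with Lemma 6, this gives an event of probability $1-O(n^{-2})$ on which $t_0<T\le t_1$ and (9) and (10) hold. On this event, use (9) at $t=T$ and (10) at $t=T-1$. We obtain

$$\big|(T-\mu)h+S_{t_0}\big|\le|\xi|+\max_{t_0\le t\le t_1}|S_t-S_{t_0}|+C/\theta+h.$$

By Lemma 5 and Doob's inequality, the right side has mean $O(1/\theta+n^{1/4})=O(\sqrt n/\ln n)$.

Each wrong string survives a sample with probability at most $1/2$. So $\Pr(T>t)\le2^{n-t}$ and $\mathbb ET^2=O(n^2)$. By Cauchy–Schwarz, the complementary event contributes $O(1)$ to the left side of (8). This proves (8).

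The estimate of $\mathbb ET$ follows from $\mathbb ES_{t_0}=0$. Lyapunov's theorem shows that $S_{t_0}/\sqrt{\mu/2}$ is asymptotically standard normal, and the error in (8) is $o(\sigma_n)$. This gives the limit law.

Finally, skipping repeated samples produces uniform sampling without repetition. It lowers $T$ by at most $2^{-n}\mathbb ET^2$ in expectation. □

## 3. RELATION TO EXISTING ANALYSIS

### 3.1 Coin weighing and random guessing

Identifying a OneMax function is essentially the coin-weighing problem of Erdős and Rényi [7], who already showed that $O(n/\lg n)$ random tests suffice. Lindström [9] and Cantor and Mills [4] constructed fixed families of $(2+o(1))n/\lg n$ tests.

The closest result on OEFF is due to Doerr et al. [6, Theorem 7]. They show that $t\ge(1+4\lg\lg n/\lg n)\,2n/\lg n$ uniform samples fail with probability at most $2^{-t/2}$. They also repair a gap in the proof in [1]. Our Lemma 2(c) follows their division into small and large distances. Scarlett and Cevher [14] prove the matching first-order lower bound for non-adaptive tests and a random target.

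These results leave an uncertainty of order at least $n\lg\lg n/\lg^2n$ in $\mathbb ET$, which Theorem 1 reduces to $O(\sqrt n/\lg^2n)$. Since $\pi e/8>1$, the theorem also shows that $\mathbb ET<2n/\lg n$ for all large $n$.

### 3.2 Random linear estimation

The equation for $q(b)$ is the zero-noise case of Tanaka's fixed-point equation for code-division multiple access [16]. His formula has been proved with fixed Gaussian noise, a number of observations proportional to $n$, and error $o(n)$; see [10, 12, 2]. Interpolating between the true observations and a Gaussian side channel is taken from that literature, in particular from [2] and the Hamilton–Jacobi view of [11].

Those theorems do not give Theorem 1. Our answers are exact integers, and we need an error $o(\sqrt\mu)$ in the logarithm of the weight. Lemma 3 provides this precision. Working with a small fractional moment lets the look absorb the fluctuations of the overlap, so no separate concentration theorem for the overlap is needed. Reading a normal limit from a sum such as $S_t$ goes back to Strassen's work on coding [15].

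## 4. CHOOSING SAMPLES IN ADVANCE

We next ask how much a different sample sequence could save. A scheme is *non-adaptive* if its possibly random sequence is chosen independently of the target. It still stops as soon as one function remains.

### 4.1 Uniform sampling is nearly optimal

The lower bound below adapts the classical second-moment argument [7] to expected stopping times. The constant $\pi e/8$ is already known from the entropy bound for fixed sample sets, discussed in [17]. What is new is that uniform sampling attains it.

**Theorem 2.** *Every non-adaptive scheme has a target for which $\mathbb ET\ge2n/\ell-O(\sqrt n/\ln^{3/2}n)$. Hence the least worst-target value of $\mathbb ET$ over non-adaptive schemes is*

$$\frac{2n}{\lg(\pi en/8)}+O\Big(\frac n{\lg^3n}\Big).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, it suffices to fix the sequence and take $x$ uniform on $\mathcal E$. Let $t_*=n(\ln2)/h=2n/\ell$ and $t<t_*$.

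Let $\Pi_j$ be the orthogonal projection onto the span of $a_1,\dots,a_j$, and put $y'_j=y_j-\langle a_j,\Pi_{j-1}x\rangle$. The subtracted term is determined by the earlier answers. So $\prod_{j\le t}g(y'_j)$, summed over all possible answer sequences, is at most $(1+1/n)^t\le2$.

The vectors $a_j-\Pi_{j-1}a_j$ are orthogonal and have squared length at most $n$. Hence $\sum_{j\le t}(y'_j)^2/n\le|\Pi_tx|^2$. If $|\Pi_tx|^2\le t+2u$, the product is therefore at least $e^{-th-u}$. Targets with $T\le t$ have distinct answer sequences, so at most $2e^{th+u}$ of them satisfy this condition.

For $n\ge5$, the coordinates of $x$ are four-wise independent. So $|\Pi_tx|^2$ has mean at most $t$ and variance at most $2t$. Take $u=(t_*-t)h/2$ and apply Chebyshev's inequality:

$$\Pr(T\le t)\le4e^{-(t_*-t)h/2}+\frac{2t_*}{(t_*-t)^2h^2}.$$

Summing the minimum of this bound and 1 over $t<t_*$ gives $\mathbb E(t_*-T)_+=O(1+\sqrt{t_*}/h)$. □

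### 4.2 A universal sample set is larger

Cohen [17, Theorem 4.6] proved that a fixed set of samples identifying *every* target has size at least $2n/(\lg n+\lg(\pi/8)+o(1))$. Comparing this with (1) gives a separation.

**Corollary 1.** *On each target, the expected number of uniform samples used by OEFF is smaller than the size of any fixed set that identifies all targets, by at least $(2\lg e-o(1))\,n/\lg^2n$.*

## 5. DISCUSSION

The equation $\mu h=n\ln2+n\Phi(\alpha)$ answers the first two questions of the introduction. The target holds $n\ln2$ nats. Once its parity is known, a sample taken in isolation supplies about $h$ nats. Dependence among the answers wastes $n\Phi(\alpha)\approx\mu^2/(4n)$ nats, and replacing them costs the term $2n/(\ell^3\ln2)$ in (1).

Equation (8) answers the third. To leading order, all the variation in $T$ comes from the squared answers. A run whose fitness values fall unusually far from $n/2$ eliminates faster, and ends earlier by about $S_{t_0}/h$ samples.

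These statements are asymptotic, and we have not optimized the constants. They are not meant as numerical predictions for the sizes $n\le21$ tested in [1].

## 6. FUTURE WORK

Theorem 2 leaves a gap of order $n/\lg^3n$ between uniform sampling and the lower bound for non-adaptive schemes. Nearly orthogonal samples repeat less information and may narrow it, but Lemma 1 relies on independent coordinates. We also do not know whether the error in $\mathbb ET$ can be reduced to $O(1)$. Finally, an analogue of Lemma 1 for larger alphabets would be the first step toward the same analysis of Mastermind.

## 7. REFERENCES

[1] G. Anil and R. P. Wiegand. Black-box search by elimination of fitness functions. In *Foundations of Genetic Algorithms X*, 2009.

[2] J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. arXiv:1705.02780, 2017.

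[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] D. G. Cantor and W. H. Mills. Determination of a subset from certain combinatorial properties. *Canadian Journal of Mathematics*, 18:42–48, 1966.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

[6] B. Doerr, D. Johannsen, T. Kötzing, P. K. Lehre, M. Wagner, and C. Winzen. Faster black-box algorithms through higher arity operators. In *Foundations of Genetic Algorithms XI*, 2011. arXiv:1012.0952.

[7] P. Erdős and A. Rényi. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 8:229–243, 1963.

[8] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282, 2005.

[9] B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 8:477–490, 1965.

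[10] A. Montanari and D. Tse. Analysis of belief propagation for non-linear problems: the example of CDMA (or: how to prove Tanaka's formula). arXiv:cs/0602028, 2006.

[11] J.-C. Mourrat. Hamilton–Jacobi equations for mean-field disordered systems. *Annales Henri Lebesgue*, 4:453–484, 2021.

[12] G. Reeves and H. D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory*, 65:2252–2283, 2019.

[13] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

[14] J. Scarlett and V. Cevher. Phase transitions in the pooled data problem. In *Advances in Neural Information Processing Systems 30*, 2017. arXiv:1710.06766.

[15] V. Strassen. Asymptotische Abschätzungen in Shannons Informationstheorie. In *Transactions of the Third Prague Conference on Information Theory*, pages 689–723, 1962.

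[16] T. Tanaka. A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. *IEEE Transactions on Information Theory*, 48:2888–2910, 2002.

[17] S. Cohen. Entropy bounds and exact values for the metric dimension of hypercubes. arXiv:2612.39091, 2026.
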